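\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{How Much Can a Random Horizon Matter?\\ Sharp Bounds under Epstein-Zin Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much an Epstein-Zin investor can gain by hedging a market-dependent random horizon, when risk aversion and the elasticity of intertemporal substitution exceed one. In an incomplete Brownian market with bounded interest rate and Sharpe ratio, we bound the welfare loss of the myopic portfolio, with consumption chosen optimally, by an explicit constant. The bound is uniform over stopping times of a given maximal length. If the myopic consumption rate is positive and bounded away from zero, it extends to all stopping times with a suitable exponential moment. For constant coefficients and arbitrary bounded stopping times, we compute the worst-case loss of Merton's portfolio exactly, and prove that no portfolio chosen without knowledge of the exit rule does better. When Merton's consumption rate exceeds the consumption rate at exit, two explicit thresholds appear. At the first, the extremal horizons change from a single lottery to a lottery followed by a constant exit rate. At the second, the expected total squared hedging demand becomes unbounded over horizons, although the welfare gain stays bounded.
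\end{abstract}

\section{Introduction}\label{sec:intro}

Epstein-Zin preferences \cite{EZ89,DE92} allow an agent's risk aversion $\gamma$ to be specified separately from her elasticity of intertemporal substitution $\psi$. For $\gamma,\psi>1$, the consumption-investment problem on a fixed horizon was solved by Xing \cite{Xing} and by Kraft, Seiferling and Seifried \cite{KSS}. Aurand and Huang \cite{AH} replaced the fixed horizon by a stopping time $\tau$ of the market filtration. Their optimal portfolio is the myopic portfolio plus a hedging term, obtained from a backward stochastic differential equation (BSDE). In two numerical examples this term is large, although it would vanish on a fixed horizon.

We ask how far this finding can be pushed. How large can the hedging term be, as $\tau$ varies? How much can it be worth? Since computing it requires the exit rule, can a portfolio that does not use the rule recover part of its value?

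We measure the loss from a portfolio $\pi$ by the factor $L(\pi,\tau)\ge1$ by which initial wealth must be multiplied to compensate for holding $\pi$. Consumption is optimized for the given $\pi$ and $\tau$, so that $L$ isolates the portfolio decision. Two consumption-wealth ratios govern the answers. One is $\delta^\psi$, the optimal ratio just before exit, where $\delta$ is the discount rate. The other is the myopic rate $m=\delta\psi+(1-\psi)(r+\mu^2/(2\gamma))$, where $r$ is the interest rate and $\mu$ the Sharpe ratio. For $\gamma,\psi>1$ we obtain three results.

First, whenever $r$ and $\mu$ are bounded, the loss of the myopic portfolio on any horizon $\tau\le T$ is at most an explicit number $\Lambda(R_T)$. Here $R_T$ is the quotient of the largest and smallest consumption ratios that the bounds on $m$ permit. The market may be incomplete and non-Markovian. If $m$ stays above a positive constant, the bound has a finite limit as $T\to\infty$, which also covers unbounded horizons with a suitable exponential moment. See Theorem~\ref{thm:upper}.

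Second, for constant coefficients, every portfolio chosen without knowledge of $\tau$ has a worst-case loss over bounded horizons at least as large as Merton's, and we compute this minimax value (Theorem~\ref{thm:lower}). It is finite if and only if $m>0$. For $m>\delta^\psi$ it equals $\Lambda(m/\delta^\psi)$, so the function $\Lambda$ cannot be lowered at any point. Up to a critical value of $m/\delta^\psi$, the loss is approached by a lottery between immediate exit and a very long horizon. Beyond that value, a strictly larger loss is obtained by following the lottery with a constant exit rate.

Third, for constant coefficients with $\mu\neq0$ and $m>\delta^\psi$, we compute the supremum over bounded horizons of the expected total squared hedging demand (Theorem~\ref{thm:size}). It is finite if and only if $(1-1/\gamma)^2\mu^2<2m$. In this setting, the same inequality decides whether the BMO norms of the BSDE can blow up on long horizons, a difficulty raised in \cite[Section 3.3]{AH}.

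Section~\ref{sec:example} applies the results to the default model of \cite{AH}, with $\gamma=2$ and $\psi=1.5$. No horizon of at most five years, including the default time studied there, makes hedging worth more than $0.12\%$ of wealth. Over all bounded horizons, the supremum is about $47\%$.

Earlier work on random horizons solves the problem for a given $\tau$; see \cite{Yaari,KS06,BEJM,JMPR} for time-separable utilities and \cite{AH} for Epstein-Zin utility. The value of insuring an uncertain lifetime has been computed for given mortality laws since Kotlikoff and Spivak \cite{KS81}. The cost of ignoring hedging demand is evaluated in specified models in \cite{LM12,EL26}, and bounded by simulation through duality in \cite{HKW}. Larsen and Yu \cite{LY12} study small misspecifications of a deterministic horizon, and \cite{BL26,Tai26} treat incomplete Epstein-Zin problems on the infinite horizon. We know of no earlier bound that is sharp over stopping times, and no lower bound over all portfolios that ignore the exit rule. The closest mathematical precedent is the inequality of Specht \cite{Specht} for the ratio of two power means. It gives the value of a single lottery, which is our constant below the critical value.

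Our method is to study the BSDEs of the optimal and the myopic investor as one planar system. After the power transformation of Zariphopoulou \cite{Zar} and a change of measure as in \cite{Xing}, news about $\tau$ moves the system as a martingale. We then find a moving half-plane that the drift cannot leave, in the spirit of the viability theory of \cite{BQR}. For the lower bound, we let the exit rule react to returns with a sign chosen against the agent's deviation from Merton's portfolio.

Section~\ref{sec:setup} formulates the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:example} gives the example. All proofs are in the appendices.

\section{The Consumption-Investment Problem}\label{sec:setup}

\subsection{The Setup}

Let $\mathbb F=(\mathcal F_t)_{t\ge0}$ be the augmented filtration of a two-dimensional Brownian motion $B$. Let $(W,W^\perp)=\int_0^\cdot O_t\,dB_t$ for a progressively measurable process $O$ of orthogonal matrices. The stock is driven by $W$, which is called $W^\rho$ in \cite{AH}. Its volatility $\sigma>0$, its Sharpe ratio $\mu$ and the interest rate $r$ are progressively measurable. Denote by $\T$ the set of a.s.\ finite stopping times and, for $T\in(0,\infty]$, by $\T_T$ the set of \emph{bounded} stopping times $\tau\le T$. The following is in force throughout.

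\begin{assump}
$\gamma,\psi>1$, $\delta>0$, and the processes $r$ and $\mu$ are bounded.
\end{assump}

Set $\theta:=\frac{1-\gamma}{1-1/\psi}<0$ and
\[
\beta:=\frac{\gamma-1}{\psi-1}=-\frac\theta\psi,\qquad \alpha:=\frac\beta\gamma,\qquad b_t:=\frac{\gamma-1}{\gamma}\mu_t,\qquad m_t:=\delta\psi+(1-\psi)\Big(r_t+\frac{\mu_t^2}{2\gamma}\Big).
\]
Fix constants $m_-<m_+$ such that $m_t\in[m_-,m_+]$ for all $t$ and $\delta^\psi\in[m_-,m_+]$. Let
\begin{equation}\label{k pm}
k_\pm(s):=\Big(\delta^{-\psi}e^{-m_\pm s}+\int_0^se^{-m_\pm t}dt\Big)^{-1},\qquad R_s:=\frac{k_+(s)}{k_-(s)},\qquad s\ge0 .
\end{equation}
Then $k_\pm'=k_\pm(m_\pm-k_\pm)$ and $m_-\le k_-\le\delta^\psi\le k_+\le m_+$. The ratio $R_s$ increases from $1$ to a limit $R_\infty$, which is $m_+/m_-$ if $m_->0$ and $\infty$ otherwise.

A \emph{portfolio} is a progressively measurable process $\pi$ on $[0,\infty)$ with $\int_0^t\sigma_s^2\pi_s^2ds<\infty$ for all $t$. The myopic portfolio is $\pi^M:=\mu/(\gamma\sigma)$. Given $\tau\in\T$ and a progressively measurable consumption rate $c\ge0$ with $\int_0^\tau c_t\,dt<\infty$, wealth evolves on $[0,\tau]$ by
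\[
dX_t=X_t\big[(r_t+\pi_t\sigma_t\mu_t)dt+\pi_t\sigma_t\,dW_t\big]-c_t\,dt,\qquad X_0=1,
\]
and $X_\tau$ is consumed at exit. As in \cite{Xing,AH}, the Epstein-Zin utility is $V_t=e^{\delta\theta t}Y_t/(1-\gamma)$, where
\begin{equation}\label{utility}
dY_t=-\delta\theta e^{-\delta t}c_t^{1-1/\psi}Y_t^{1-1/\theta}dt+dM_t\quad\text{on }[0,\tau],\qquad Y_\tau=\Xi_\tau,\qquad \Xi_t:=e^{-\delta\theta t}X_t^{1-\gamma}.
\end{equation}
Here and below, $M$ is a continuous local martingale that may change from line to line.

We call $(\pi,c)$ \emph{permissible}, and write $(\pi,c)\in\cP(\tau)$, if on $[0,\tau]$ we have $X>0$, the process $\Xi$ is of class $D$, and \eqref{utility} has a nonnegative solution of class $D$. This solution is unique (Appendix~\ref{app:verification}). The certainty equivalent $Y_0^{1/(1-\gamma)}$ scales linearly with wealth and consumption. We therefore define
\[
J^\pi(\tau):=\sup_{c:\,(\pi,c)\in\cP(\tau)}Y_0^{\frac1{1-\gamma}},\qquad J^*(\tau):=\sup_\pi J^\pi(\tau),\qquad L(\pi,\tau):=\frac{J^*(\tau)}{J^\pi(\tau)},
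\]
with $\sup\emptyset=0$.

\subsection{Two BSDEs}

For a deviation $u=\sigma(\pi-\pi^M)$ from the myopic exposure, set
\begin{equation}\label{Hu}
H^u(t,d,z,z^\perp):=\frac{z^2+(z^\perp)^2}{2}-b_tz+\beta\big(m_t-\delta^\psi e^{d/\beta}\big)+(\gamma-1)\Big(\frac\gamma2u^2-uz\Big).
\end{equation}
The minimum over $u$ is attained at $u=z/\gamma$ and equals $H:=H^0-\frac{\gamma-1}{2\gamma}z^2$. Up to the rotation $O$, this is the generator of \cite[Section 3.2]{AH}. Consider
\begin{equation}\label{BSDE}
dD_t=-H(t,D_t,Z_t,Z_t^\perp)dt+Z_t\,dW_t+Z_t^\perp dW_t^\perp\quad\text{on }[0,\tau],\qquad D_\tau=0 .
\end{equation}
We write $D^M$ for the first component of a solution to the same equation with $H^0$ in place of $H$. Solutions are set to zero after $\tau$, and are called bounded if their first component is bounded.

\begin{proposition}\label{prop:BSDE}
Let $\tau\in\T$, and suppose that $\tau$ is bounded or $m_->0$. Then each of the two equations has a unique bounded solution. Moreover:
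\begin{itemize}
\item[(i)] If $\tau\le T<\infty$, then $k_t^*:=\delta^\psi e^{D_t/\beta}$ and $k_t^M:=\delta^\psi e^{D_t^M/\beta}$ lie in $[k_-(T-t),k_+(T-t)]$ for $t\le\tau$.
\item[(ii)] If $m_->0$, the solutions for $\tau\wedge n$ converge to those for $\tau$ on each bounded time interval, the first components uniformly and the others in $L^2(dt\times d\P)$.
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:ver}
If $\tau$ is bounded, then
\begin{equation}\label{values}
J^*(\tau)=e^{-D_0/(\gamma-1)},\qquad J^{\pi^M}(\tau)=e^{-D_0^M/(\gamma-1)},
\end{equation}
and $\pi^*:=\pi^M+Z/(\gamma\sigma)$, $c^*:=k^*X$ is optimal. If instead $m_->0$ and
\begin{equation}\label{moment}
\E\big[e^{\kappa\tau}\big]<\infty\quad\text{for}\quad\kappa:=6\|b\|_\infty^2+4\beta\psi m_+,
\end{equation}
then the second identity in \eqref{values} still holds, and the first holds with ``$\le$''.
\end{proposition}

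These two statements adapt arguments of \cite{Xing,AH}. Appendix~\ref{app:A} proves them in the form that we need.

\begin{remark}
For bounded $\tau$, the set $\cP(\tau)$ contains the permissible strategies of \cite{AH}, which satisfy further moment conditions. Theorems~\ref{thm:upper}(i) and~\ref{thm:lower} hold for either class; see Remark~\ref{rem:class}. For unbounded $\tau$ the definitions differ, because our class $D$ condition includes the factor $e^{-\delta\theta t}$.
\end{remark}

\section{The Sharp Bounds}\label{sec:main}

\subsection{The Loss of the Myopic Portfolio}

For $s\ge\gamma$ and $R>1$, let
\[
\Gamma(s):=\frac{\gamma-1}{s-1}\Big(\frac s\gamma\Big)^{\frac\gamma{\gamma-1}},\qquad S_0(R):=\frac{R^\beta-1}{R^\alpha-1},\qquad S_0(1):=\gamma .
\]
Both functions are strictly increasing and unbounded, and $\Gamma(\gamma)=1$. By strict convexity of $v\mapsto v^\gamma$, the quotient $(1-R^{-\beta})/(1-R^{-\alpha})$ decreases strictly from $\gamma$ to $1$ on $(1,\infty)$. Hence there is a unique \emph{critical ratio} $R_c>1$ with
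\begin{equation}\label{Rc}
\frac{1-R_c^{-\beta}}{1-R_c^{-\alpha}}=w,\qquad\text{where}\quad w:=\frac{\gamma+\beta}{1+\beta}\in(1,\gamma).
\end{equation}
Finally, for $s>\gamma$, set
\begin{equation}\label{N}
\bar x(s):=\Big(\frac{w(s-1)}{(w-1)s}\Big)^{1/\alpha},\qquad \bar y(s):=\Big(\frac{s-1}{w-1}\Big)^{1/\beta},\qquad N(s):=\frac{\gamma\bar y(s)-w\bar x(s)}{\gamma-w}.
\end{equation}

\begin{lemma}\label{lem:S}
$N$ is an increasing bijection from $[S_0(R_c),\infty)$ onto $[R_c,\infty)$. Its inverse satisfies $N^{-1}(R)>S_0(R)$ for $R>R_c$.
\end{lemma}

We can thus define
\[
S(R):=\begin{cases}S_0(R),&1\le R\le R_c,\\ N^{-1}(R),&R>R_c,\end{cases}\qquad\quad \Lambda(R):=\Gamma(S(R)),\qquad\Lambda_0(R):=\Gamma(S_0(R)).
\]

\begin{theorem}\label{thm:upper}
\begin{itemize}
\item[(i)] If $\tau\le T<\infty$, then $L(\pi^M,\tau)\le\Lambda(R_T)$.
\item[(ii)] If $m_->0$ and $\tau\in\T$ satisfies \eqref{moment}, then $L(\pi^M,\tau)\le\Lambda(m_+/m_-)$.
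\end{itemize}
\end{theorem}

Lemma~\ref{lem:S} is proved in Appendix~\ref{app:curve} and Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}.

\begin{remark}\label{rem:growth}
The number $\Lambda_0(R)^{\psi-1}$ is Specht's bound \cite{Specht} on $\E[\zeta^\beta]^{1/\beta}/\E[\zeta^\alpha]^{1/\alpha}$ for random variables $\zeta\in[1,R]$. We have $\Lambda(R)>\Lambda_0(R)$ exactly when $R>R_c$, and the two functions grow at different rates. Indeed, $\bar x$ is bounded, so $S(R)\asymp R^\beta$, whereas $S_0(R)\asymp R^{\beta-\alpha}$. Hence
\[
\Lambda(R)\asymp R^{\frac1{\psi-1}},\qquad\Lambda_0(R)\asymp R^{\frac{1-1/\gamma}{\psi-1}}\qquad\text{as }R\to\infty .
\]
\end{remark}

\subsection{A Lower Bound for All Portfolios}

In the rest of this section, $r$ and $\mu$ are constant. Then $\pi^M$ is Merton's portfolio, which is optimal on every fixed horizon. If $m=\delta^\psi$, then $D=D^M=0$ and $\pi^M$ is optimal on every bounded horizon. Otherwise we take $m_-=m\wedge\delta^\psi$ and $m_+=m\vee\delta^\psi$ in \eqref{k pm}.

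An agent who does not know the exit rule chooses one portfolio $\pi$, which may depend on the whole market history, and follows it until exit. Her worst-case loss is
\[
\cL_T(\pi):=\sup_{\tau\in\T_T}L(\pi,\tau),\qquad T\in(0,\infty].
\]

\begin{theorem}\label{thm:lower}
Suppose that $r$ and $\mu$ are constant. Let $\pi$ be any portfolio and $T\in(0,\infty]$.
\begin{itemize}
\item[(i)] If $m>\delta^\psi$, and either $T=\infty$ or $R_T\le R_c$, then
\[
\cL_T(\pi)\ge\cL_T(\pi^M)=\Lambda(R_T).
\]
\item[(ii)] If $m<\delta^\psi$, then, with $\Lambda_0(\infty):=\infty$,
\[
\cL_T(\pi)\ge\cL_T(\pi^M)=\Lambda_0(R_T).
\]
\end{itemize}
In particular, $\pi^M$ minimizes $\cL_\infty$, and the minimum is finite if and only if $m>0$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Every $R>1$ equals $m/\delta^\psi$ for a suitable $r$, so Theorem~\ref{thm:upper} is false for any smaller function than $\Lambda$.

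The horizons that approach these values are simple. Time is divided into short periods, and the agent exits at the end of the first period in which the increment of $W$ falls below a threshold. Against $\pi\ne\pi^M$, we first multiply $dW$ by a suitable sign. The first threshold produces a lottery. In case (ii), and in case (i) with $R_T\le R_c$, the survivors of this lottery stay as long as possible. In case (i) with $T=\infty$ and $R_\infty>R_c$, they leave at the constant rate
\begin{equation}\label{eta}
\eta=\frac{\alpha\bar x^\alpha(m-\delta^\psi\bar x)}{\bar x^\alpha-1}>0,\qquad \bar x=\bar x(S(R_\infty)).
\end{equation}

\begin{remark}
We leave two problems open. If $m>\delta^\psi$, $T<\infty$ and $R_T>R_c$, our proofs only place $\inf_\pi\cL_T(\pi)$ between $\Lambda_0(R_T)$ and $\Lambda(R_T)$. If consumption must also be chosen without knowledge of $\tau$, the lower bounds remain valid, but we do not claim that they are sharp.
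\end{remark}

\subsection{The Size of the Hedging Demand}

We now turn from welfare to the strategy itself. For bounded $\tau$, let
\[
I(\tau):=\E\int_0^\tau\sigma_t^2(\pi_t^*-\pi_t^M)^2dt=\frac1{\gamma^2}\,\E\int_0^\tau Z_t^2\,dt .
\]

\begin{theorem}\label{thm:size}
Suppose that $r$ and $\mu\ne0$ are constant and $m>\delta^\psi$. Put $\nu:=b^2/(2m)$. Then
\begin{equation}\label{I*}
\sup_{\tau\in\T_\infty}I(\tau)=I^*:=2\alpha^2\int_{\delta^\psi}^m\int_k^m\Big(\frac lk\Big)^{\nu-\alpha}\Big(\frac{m-k}{m-l}\Big)^\nu\,\frac{dl}l\,\frac{dk}k,
\end{equation}
and $I^*<\infty$ if and only if $\nu<1$. Moreover, the bounded solution of \eqref{BSDE} behaves as follows.
\begin{itemize}
\item[(i)] If $\nu<1$, then $\E\big[\int_\varsigma^\tau(Z_t^2+(Z_t^\perp)^2)dt\,\big|\,\mathcal F_\varsigma\big]\le\gamma^2I^*$ for all $\varsigma\le\tau$ in $\T$.
\item[(ii)] If $\nu\ge1$, then $\E\int_0^\tau Z_t^2dt=\infty$ for some $\tau\in\T$.
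\end{itemize}
\end{theorem}

Appendix~\ref{app:size} contains the proof.

\begin{remark}
Part (i) is a BMO bound that does not depend on the horizon. Part (ii) shows that the square integrability of $Z$, stated for every $\tau\in\T$ in \cite[Proposition 3.1]{AH}, needs an additional hypothesis, even when $D$ is bounded.
\end{remark}

\section{An Example}\label{sec:example}

The default model of \cite[Section 4.1]{AH}, which follows \cite{KS06}, has $r=\delta=0.03$ and $\mu=0.3$. Its horizon is a barrier hitting time, capped at five years. Take $\gamma=2$ and $\psi=1.5$. Then $\alpha=1$, $\beta=2$, $m=0.01875$, $\delta^\psi\approx0.0052$ and $R_c=3$. For $R\le3$ we get $\Lambda(R)=(1+R)^2/(4R)$. For $R>3$,
\[
\Lambda(R)=\frac{S^2}{4(S-1)},\qquad\text{where $S>4$ solves}\quad 3\sqrt{3(S-1)}-\frac{8(S-1)}S=R .
\]
Since $R_T\le3$ for $T\le136$, Theorem~\ref{thm:lower}(i) gives the exact worst-case loss in each column below. The last row is the bound that follows from Proposition~\ref{prop:BSDE}(i) alone. All entries are rounded.
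\begin{center}
\begin{tabular}{l|cccc}
$T$ (years)&$5$&$30$&$100$&$\infty$\\ \hline
$R_T$&$1.069$&$1.451$&$2.577$&$3.608$\\
$\cL_T(\pi^M)$&$1.0011$&$1.035$&$1.241$&$1.472$\\
$R_T^{1/(\psi-1)}$&$1.14$&$2.11$&$6.64$&$13.0$
\end{tabular}
\end{center}
Thus the change of portfolio in the default model is worth less than $0.12\%$ of wealth, whatever the firm value and the bankruptcy level. With these parameters, a substantial gain requires a horizon that can last for decades.

Now let $\gamma>1$ vary, with the other parameters unchanged. Then $m>\delta^\psi$ always holds, and $\nu<1$ is equivalent to $2\gamma^2-9\gamma+6<0$. So for $\gamma\ge(9+\sqrt{33})/4\approx3.69$, bounded horizons can make $I(\tau)$ arbitrarily large, while the welfare factor $L(\pi^M,\tau)$ never exceeds $\Lambda(m/\delta^\psi)$.

\appendix
\section{Proofs for Section \ref{sec:setup}}\label{app:A}

We use three standard facts on a bounded interval $[0,T]$. A BSDE with bounded terminal value has a bounded solution if its generator is continuous in $(d,z)$ and at most $C(1+|z|^2)$ in absolute value \cite[Theorem 2.3]{Kob}. By It\^o's formula for an exponential of $D$, the martingale part of such a solution is in BMO, with a norm controlled by $C$, $T$ and $\|D\|_\infty$. The stochastic exponential of a continuous BMO martingale is a uniformly integrable martingale \cite[Theorem 2.3]{Kaz}.

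\subsection{Proof of Proposition \ref{prop:BSDE}}

The argument is the same for $H$ and $H^0$. Let $D$ be a bounded subsolution and $D'$ a bounded supersolution up to a bounded stopping time $\varsigma$, both with BMO martingale parts. Linearize the difference of the generators. The coefficient of the difference of the integrands is a BMO integrand, so Girsanov's theorem gives a measure $\P'\sim\P$ with
\begin{equation}\label{comparison}
D_t-D_t'\le\E'\Big[e^{-\int_t^\varsigma a_sds}(D_\varsigma-D_\varsigma')\,\Big|\,\mathcal F_t\Big]\quad\text{on }\{t\le\varsigma\}.
\end{equation}
Here $-a$ is a difference quotient of the generator in $d$, so $a\ge\delta^\psi e^{(D\wedge D')/\beta}$. Apply this to two bounded solutions with $\varsigma=\tau\wedge n$. Their difference at $\varsigma$ vanishes on $\{\tau\le n\}$, and $a$ is bounded away from zero. Letting $n\to\infty$ proves uniqueness.

Let $\tau\le T$. The functions $D_\pm(t):=\beta\log(k_\pm(T-t)/\delta^\psi)$ have derivatives $-\beta(m_\pm-k_\pm(T-t))$, and $D_-\le0\le D_+$. So $D_-$ is a subsolution and $D_+$ a supersolution. In the generator, replace $d$ by its projection on $[D_-(0),D_+(0)]$, and multiply by $1_{\{t\le\tau\}}$. The modified equation has a bounded solution on $[0,T]$. Estimate \eqref{comparison} applies to it with $a\ge0$ and gives $D_-\le D\le D_+$ on $[0,\tau]$. The projection is therefore inactive. This proves existence and (i).

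Let $m_->0$, and let $D^n$ be the solution for $\tau\wedge n$. By (i), $\delta^\psi e^{D^n/\beta}\in[m_-,m_+]$. So \eqref{comparison} gives $|D_t^n-D_t^{n'}|\le Ce^{-m_-(n-t)}$ for $t\le n\le n'$. On a fixed bounded interval the integrands are bounded in $L^2$, and hence the generators are bounded in $L^1$. It\^o's formula for $(D^n-D^{n'})^2$ now shows that the integrands are Cauchy in $L^2$. The limit is a bounded solution for $\tau$, which proves (ii). \qed

\subsection{Proof of Proposition \ref{prop:ver}}\label{app:verification}

Let $D$ be any bounded process with $dD=-h\,dt+Z\,dW+Z^\perp dW^\perp$ and $D_\tau=0$. For a strategy $(\pi,c)$ with $X>0$, put $G:=\Xi e^D$, $u:=\sigma(\pi-\pi^M)$, $\tilde c:=c/X$ and $k:=\delta^\psi e^{D/\beta}$. It\^o's formula gives
\begin{equation}\label{drift}
\begin{split}
dG+\delta\theta e^{-\delta t}c^{1-\frac1\psi}G^{1-\frac1\theta}dt
&=G\Big[H^u(t,D,Z,Z^\perp)-h+\beta\psi\Big(\big(1-\tfrac1\psi\big)\tilde c+\tfrac1\psi k-\tilde c^{1-\frac1\psi}k^{\frac1\psi}\Big)\Big]dt\\
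&\quad+G\big[(Z-(\gamma-1)\sigma\pi)dW+Z^\perp dW^\perp\big].
\end{split}
\end{equation}
The term multiplied by $\beta\psi$ is nonnegative by the arithmetic-geometric mean inequality, and vanishes if $\tilde c=k$.

Suppose that $(\pi,c)\in\cP(\tau)$ and $H^u\ge h$. The map $y\mapsto\theta y^{1-1/\theta}$ is decreasing. So \eqref{utility}, \eqref{drift} and Tanaka's formula show that $(G-Y)^+$ is a local submartingale. It is of class $D$ and vanishes at $\tau$. Hence
\begin{equation}\label{sub}
(\pi,c)\in\cP(\tau)\ \text{ and }\ H^u(t,D,Z,Z^\perp)\ge h\quad\Longrightarrow\quad Y_0\ge e^{D_0}.
\end{equation}
The same reasoning shows that $Y$ is unique. Applying \eqref{sub} to $D$ with any $\pi$, and to $D^M$ with $\pi=\pi^M$, gives ``$\le$'' in both parts of \eqref{values}.

For $\pi^M$ and $\tilde c=k^M$, the process $\Xi e^{D^M}$ solves \eqref{utility}, by \eqref{drift}. We have
\[
\Xi_t=\cE\Big(-\int b\,dW\Big)_t\exp\Big(\int_0^t\big(\beta m_s+(\gamma-1)k_s^M\big)ds\Big),\quad\text{so}\quad \Xi_t^2\le\cE\Big(-4\int b\,dW\Big)_t^{1/2}e^{\kappa t/2}.
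\]
Thus $\E[\Xi_\varsigma^2]\le\E[e^{\kappa\tau}]^{1/2}<\infty$ for all stopping times $\varsigma\le\tau$. The strategy is permissible, with $Y_0=e^{D_0^M}$.

For bounded $\tau$ and $(\pi^*,c^*)$, the process $G=\Xi e^D$ solves \eqref{utility}. It is the product of the bounded process $\exp(D_0+\beta\psi\int_0^tk_s^*ds)$ and the stochastic exponential of a BMO martingale. So $G$ and $\Xi$ are of class $D$, and $Y_0=e^{D_0}$. \qed

\section{Proofs for Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:S} and Three Inequalities}\label{app:curve}

For a slope $s>\gamma$, consider the curve
\[
\hat y(x):=\big(1+s(x^\alpha-1)\big)^{1/\beta},\qquad x\ge1,
\]
which is a straight line in the coordinates $(x^\alpha,y^\beta)$. We prove Lemma~\ref{lem:S} together with the following.

\begin{lemma}\label{lem:curve}
Let $R>1$ and $s=S(R)$, and write $\hat y=\hat y(x)$.
\begin{itemize}
\item[(a)] $\hat y\ge x$ on $[1,R]$, and $\max_{x\ge1}(\hat y/x)^\beta=\Gamma(s)^{\gamma-1}$. The maximum is attained at some $x^\flat\in(1,R)$.
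\item[(b)] $\beta\hat y^\beta(n-\hat y)\le\alpha sx^\alpha(n-x)$ for all $x,n\in[1,R]$.
\item[(c)] If $R\ne R_c$, $x\ge1$ and $\hat y\le R$, then $\beta\hat y^\beta-\alpha sx^\alpha\le RS'(R)(x^\alpha-1)$.
\item[(d)] If $R>R_c$, then $\bar x(s)\in(x^\flat,R)$, $\hat y(\bar x(s))=\bar y(s)$, and (b) is an equality for $x=\bar x(s)$, $n=R$.
\end{itemize}
With $s=S_0(R)$ instead, (a) remains true, and so does (b) for $n=1$.
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:S} and~\ref{lem:curve}]
{\bf Step 1: The shape of the curve.} Fix any $s>\gamma$, and define $x^\sharp>1$ by $S_0(x^\sharp)=s$. By strict convexity of $v\mapsto v^\gamma$, we have $\hat y>x$ on $(1,x^\sharp)$ and $\hat y<x$ on $(x^\sharp,\infty)$. The elasticity
\[
e(x):=\frac{x\hat y'}{\hat y}=\frac{sx^\alpha}{\gamma\hat y^\beta}
\]
decreases strictly from $s/\gamma$ to $1/\gamma$, and $xe'=e(\alpha-\beta e)$.

The ratio $\hat y/x$ is largest at the point $x^\flat\in(1,x^\sharp)$ where $e=1$. There $\hat y^\beta=\frac{s-1}{\gamma-1}$ and $x^\alpha=\frac{\gamma(s-1)}{(\gamma-1)s}$, so $(\hat y/x)^\beta=\Gamma(s)^{\gamma-1}$. Similarly, $e=w/\gamma$ exactly at $\bar x=\bar x(s)$, so $\bar x>x^\flat$, and $\hat y(\bar x)=\bar y(s)$. For $x>1$ we also have
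\begin{equation}\label{e}
e(x)=\frac{1-\hat y^{-\beta}}{\gamma(1-x^{-\alpha})}=\frac{\int_1^{\hat y}v^{-\beta-1}dv}{\int_1^xv^{-\alpha-1}dv}.
\end{equation}
Taking $x=x^\sharp$ and using \eqref{Rc}, we see that $x^\sharp-\bar x$ has the same sign as $x^\sharp-R_c$.

{\bf Step 2: The function $N$.} On $(x^\flat,x^\sharp]$ define
\[
f(x):=\frac{\hat y-ex}{1-e}=x+\frac{\hat y-x}{1-e}.
\]
Using $1+\alpha=(1+\beta)w/\gamma$, we compute
\[
f'(x)=\Big(\frac{\hat y}x-1\Big)\frac{(1+\beta)\,e\,(w/\gamma-e)}{(1-e)^2}.
\]
If $s\le S_0(R_c)$, then $\bar x\ge x^\sharp$ and $\min f=f(x^\sharp)=x^\sharp$. If $s>S_0(R_c)$, then $\min f=f(\bar x)=N(s)$, and
\begin{equation}\label{order}
\bar x<N(s)<x^\sharp .
\end{equation}
At $s=S_0(R_c)$ we have $\bar x=\bar y=N(s)=R_c$. For $s\ge S_0(R_c)$ we have $\bar y\ge\bar x$ and $s>w$, so
\begin{equation}\label{N'}
N'(s)=\frac{\gamma(s\bar y-w\bar x)}{\beta s(s-1)(\gamma-w)}>0 .
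\end{equation}
Also $N(s)\to\infty$ as $s\to\infty$. Together with \eqref{order}, this proves Lemma~\ref{lem:S}. For $s=S(R)$, both cases give $R=\min f$ and $x^\flat<R\le x^\sharp$. For $s=S_0(R)$ we have $R=x^\sharp$. This proves (a) for both slopes.

{\bf Step 3: Parts (b) and (d).} Inequality (b) reads $n-\hat y\le e(n-x)$. It is affine in $n$, so we check the endpoints.

Let $n=R$. For $x\le x^\flat$, the inequality follows from $e\ge1$ and $\hat y\ge x$. For $x>x^\flat$ it says $R\le f(x)$, which holds by Step 2. If $R>R_c$, there is equality at $\bar x$. With \eqref{order}, this proves (d).

Let $n=1$. The case $x=1$ is trivial. For $x>1$, since $\hat y\ge x$ and $\beta>\alpha$, the average of $v^{-\beta-1}$ over $[1,\hat y]$ is at most the average of $v^{-\alpha-1}$ over $[1,x]$. So \eqref{e} gives $e\le(\hat y-1)/(x-1)$, as required. This argument also applies to $s=S_0(R)$.

{\bf Step 4: Part (c).} With $U:=\hat y^\beta\in[1,R^\beta]$ and $A:=RS'(R)/s$, the claim is
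\begin{equation}\label{c'}
(\beta-\alpha-A)(U-1)\le\alpha(s-\gamma).
\end{equation}
It holds at $U=1$, so it suffices to check $U=R^\beta$. If $R<R_c$, differentiating the identity $S(R)(R^\alpha-1)=R^\beta-1$ gives equality. If $R>R_c$, put $v:=w\bar x/\bar y\in(0,w)$. By \eqref{N} and \eqref{N'},
\[
A=\frac{\alpha(s-1)(\gamma-v)}{s-v},\qquad\beta-\alpha-A=\frac{\alpha(s-\gamma)(v-1)}{s-v}.
\]
So \eqref{c'} at $U=R^\beta$ is equivalent to $(v-1)R^\beta\le s-1$. Since $R=\bar y\,\frac{\gamma-v}{\gamma-w}$ and $s-1=(w-1)\bar y^\beta$, this becomes
\[
(v-1)(\gamma-v)^\beta\le(w-1)(\gamma-w)^\beta .
\]
It holds because the left side attains its maximum over $(0,\gamma)$ at $v=\frac{\gamma+\beta}{1+\beta}=w$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $\tau\le T<\infty$. Define $\Q$ on $\mathcal F_T$ by the density $\cE(-\int b\,dW)_T$, so that $W^\Q:=W+\int_0^\cdot b_t\,dt$ is a $\Q$-Brownian motion. In this proof $k_\pm$, $R$ and $\dot R:=dR_s/ds\ge0$ are evaluated at $s=T-t$, and $S$, $S'$ at $R$. By Proposition~\ref{prop:BSDE}(i),
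\[
x_t:=k_t^*/k_-\in[1,R],\qquad y_t:=k_t^M/k_-\in[1,R],\qquad t\le\tau .
\]

{\bf Step 1: Dynamics.} The equations for $k_\pm$ give $m_+-m_-=k_-(R-1)+\dot R/R$. With $\chi_t:=\frac{m_t-m_-}{m_+-m_-}\in[0,1]$, put
\[
n_t:=1+\chi_t(R-1)\in[1,R],\qquad q_t:=\chi_t\dot R/R\in[0,\dot R/R].
\]
Then $m_t-m_-+k_-=k_-n_t+q_t$. Note that $x^\alpha$ and $y^\beta$ are deterministic multiples of $e^{D/\gamma}$ and $e^{D^M}$. It\^o's formula gives, under $\Q$,
\begin{align*}
d(y^\beta)&=-\beta y^\beta\big[k_-(n-y)+q\big]dt+dM,\\
d(x^\alpha)&=-\alpha x^\alpha\big[k_-(n-x)+q\big]dt-\frac{\gamma-1}{2\gamma^2}x^\alpha(Z^\perp)^2dt+dM .
\end{align*}

{\bf Step 2: An invariant half-plane.} Let $\hat y_t:=(1+S(x_t^\alpha-1))^{1/\beta}$ and $\Delta:=y^\beta-\hat y^\beta$. The function $S$ is continuous and piecewise $C^1$, so the drift of $\Delta$ is, for a.e.\ $t$, at least
\begin{equation}\label{Delta}
k_-\big[\alpha Sx^\alpha(n-x)-\beta y^\beta(n-y)\big]+\big[\dot RS'(x^\alpha-1)-q(\beta y^\beta-\alpha Sx^\alpha)\big].
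\end{equation}
Suppose $\Delta>0$, so that $\hat y<y\le R$. If $y$ is replaced by $\hat y$, the first bracket is nonnegative by Lemma~\ref{lem:curve}(b). So is the second, by Lemma~\ref{lem:curve}(c), because $0\le q\le\dot R/R$ and $S'\ge0$. Changing $\hat y$ back to $y$ lowers \eqref{Delta} by at most $\beta(k_-n+q)\Delta\le C\Delta$, where $C:=\beta(m_+-m_-+\delta^\psi)$.

By Tanaka's formula, $e^{Ct}\Delta_t^+$ is therefore a bounded $\Q$-submartingale on $[0,\tau]$. At $\tau$ we have $x_\tau=y_\tau$, so $\Delta_\tau\le0$ by Lemma~\ref{lem:curve}(a) (trivially if $\tau=T$). Hence $\Delta_0\le0$, and
\begin{equation}\label{final}
e^{D_0^M-D_0}=(y_0/x_0)^\beta\le(\hat y_0/x_0)^\beta\le\Lambda(R_T)^{\gamma-1}.
\end{equation}
With Proposition~\ref{prop:ver}, this proves (i).

{\bf Step 3: Unbounded horizons.} Apply \eqref{final} to $\tau\wedge T$ for integers $T$. Since $\Lambda$ is increasing and $R_T\le m_+/m_-$, Proposition~\ref{prop:BSDE}(ii) gives $e^{D_0^M-D_0}\le\Lambda(m_+/m_-)^{\gamma-1}$ for the horizon $\tau$. Now (ii) follows from Proposition~\ref{prop:ver}. \qed

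\begin{remark}\label{rem:n=1}
If $m_t\equiv m_-$, then $n\equiv1$ and $q\equiv0$. Step 2 then works with $S_0$ in place of $S$, by the last sentence of Lemma~\ref{lem:curve}. In this case $L(\pi^M,\tau)\le\Lambda_0(R_T)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The upper bounds on $\cL_T(\pi^M)$ follow from Theorem~\ref{thm:upper}(i) and Remark~\ref{rem:n=1}. It remains to bound $\cL_T(\pi)$ from below, for an arbitrary portfolio $\pi$. Fix $T<\infty$, $p\in(0,1)$ and $\eta\ge0$. For $a\in\{\alpha,\beta\}$, let $F_a(v):=av(m-\delta^\psi v^{1/a})$, and let $v_a$ solve
\begin{equation}\label{ODE}
v_a'=F_a(v_a)-\eta(v_a-1),\qquad v_a(0)=1 .
\end{equation}
We will show that
\begin{equation}\label{key}
\cL_T(\pi)^{\gamma-1}\ge\frac{1-p+p\,v_\beta(T)}{\big(1-p+p\,v_\alpha(T)\big)^\gamma}.
\end{equation}

{\bf Step 1: The horizon.} Let $u:=\sigma(\pi-\pi^M)$ and, with $\sgn0:=1$,
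\[
\eps_t:=-\sgn(m-\delta^\psi)\sgn(u_t),\qquad W':=\int_0^\cdot\eps_t\,dW_t^\Q .
\]
By L\'evy's theorem, $W'$ is an $(\mathbb F,\Q)$-Brownian motion. Let $h=T/K$ for an integer $K>\eta T+1$, and $t_j:=jh$. Put $p_1:=p$ and $p_j:=1-\eta h$ for $j\ge2$. Choose $\ell_j\in[-\infty,\infty)$ with $\Q(W_h'>\ell_j)=p_j$, and define
\[
\tau:=T\wedge\inf\big\{t_j:\ 1\le j\le K,\ W'_{t_j}-W'_{t_{j-1}}\le\ell_j\big\}\in\T_T .
\]

{\bf Step 2: The two BSDEs.} For $a\in\{\alpha,\beta\}$, define numbers $v_{a,j}$ backward from $v_{a,K}:=1$. Given $v_{a,j}$, let $\phi_{a,j}(t,\zeta)$ be the bounded solution, classical for $t<t_j$, of the semilinear heat equation
\[
\partial_t\phi+\tfrac12\partial_{\zeta\zeta}\phi+F_a(\phi)=0\ \text{ on }[t_{j-1},t_j)\times\mathbb R,\qquad\phi(t_j,\zeta)=1+(v_{a,j}-1)1_{\{\zeta>\ell_j\}}.
\]
Set $v_{a,j-1}:=\phi_{a,j}(t_{j-1},0)$. These objects do not depend on $\pi$.

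The function $F_a$ is smooth on $(0,\infty)$. By comparison with solutions that are constant in $\zeta$, all $\phi_{a,j}$ exist and take values in $[1,R_T^a]$ if $m>\delta^\psi$, and in $[R_T^{-a},1]$ if $m<\delta^\psi$. The terminal data are thus nondecreasing in the first case and nonincreasing in the second. Comparison with translates gives
\begin{equation}\label{sign}
\sgn(m-\delta^\psi)\,\partial_\zeta\phi_{a,j}\ge0 .
\end{equation}

Put $\Phi_t^a:=\phi_{a,j}(t,W_t'-W'_{t_{j-1}})$ for $t\in[t_{j-1},t_j]$ on $\{\tau\ge t_j\}$. This process is a.s.\ continuous on $[0,\tau]$, equals $1$ at $\tau$, and satisfies
\[
d\Phi^a=-F_a(\Phi^a)dt+\eps\,\partial_\zeta\phi_{a,j}\,dW^\Q .
\]
By It\^o's formula and uniqueness, $D=\gamma\log\Phi^\alpha$ and $D^M=\log\Phi^\beta$, and neither has a $W^\perp$ component. The $W$-integrand of $D^M$ is $Z^M=\eps\,\partial_\zeta\phi_{\beta,j}/\Phi^\beta$. By \eqref{sign} and the choice of $\eps$, we have $uZ^M\le0$. So \eqref{Hu} gives $H^u\ge H^0$ along $(D^M,Z^M,0)$. By \eqref{sub}, $Y_0\ge e^{D_0^M}$ for every $c$ with $(\pi,c)\in\cP(\tau)$. Together with \eqref{values},
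\begin{equation}\label{discrete}
L(\pi,\tau)^{\gamma-1}\ge v_{\beta,0}/v_{\alpha,0}^\gamma .
\end{equation}

{\bf Step 3: The limit $h\to0$.} Write $\E_j$ for the $\Q$-expectation given $\{\tau\ge t_j\}\in\mathcal F_{t_{j-1}}$. Then
\[
v_{a,j-1}=1+p_j(v_{a,j}-1)+\E_j\int_{t_{j-1}}^{t_j}F_a(\Phi_t^a)\,dt .
\]
For $j=1$ this gives $v_{a,0}=1-p+p\,v_{a,1}+O(h)$. For $j\ge2$, the value $\Phi_{t_j}^a$ differs from $v_{a,j}$ with conditional probability at most $\eta h$, and the drift of $\Phi^a$ is bounded. Hence $\E_j|\Phi_t^a-v_{a,j}|=O(h)$ on $[t_{j-1},t_j]$, and
\[
v_{a,j-1}=v_{a,j}+h\big[F_a(v_{a,j})-\eta(v_{a,j}-1)\big]+O(h^2)
\]
uniformly in $j$. This is Euler's scheme for \eqref{ODE}, so $v_{a,1}\to v_a(T)$ by the discrete Gronwall inequality. Now \eqref{discrete} yields \eqref{key}.

{\bf Step 4: The choice of $p$ and $\eta$.} First take $\eta=0$. If $m>\delta^\psi$, then $v_a(T)=R_T^a$. Define $x$ by $x^\alpha=1-p+pR_T^\alpha$. The right side of \eqref{key} is then $(\hat y(x)/x)^\beta$ for the slope $S_0(R_T)$, and $x$ ranges over $(1,R_T)$ as $p$ varies. If $m<\delta^\psi$, then $v_a(T)=R_T^{-a}$, and multiplying numerator and denominator by $R_T^\beta$ gives the same expression with $p$ and $1-p$ exchanged. In both cases Lemma~\ref{lem:curve}(a) yields $\cL_T(\pi)\ge\Lambda_0(R_T)$. This extends to $T=\infty$ by monotonicity. It proves (ii), and (i) when $R_T\le R_c$.

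Finally, let $R:=m/\delta^\psi>R_c$ and $s=S(R)$. Take $\eta$ from \eqref{eta}. It is positive because $1<\bar x<R$. By Lemma~\ref{lem:curve}(d),
\[
F_\alpha(\bar x^\alpha)=\eta(\bar x^\alpha-1),\qquad F_\beta(\bar y^\beta)=sF_\alpha(\bar x^\alpha)=\eta(\bar y^\beta-1).
\]
The right side of \eqref{ODE} is strictly concave and positive at $1$, so it has only one zero in $(1,\infty)$. Therefore $v_\alpha(T)\to\bar x^\alpha$ and $v_\beta(T)\to\bar y^\beta$ as $T\to\infty$. Since $1<x^\flat<\bar x$, we can choose $p$ with $1-p+p\bar x^\alpha=(x^\flat)^\alpha$. Then $1-p+p\bar y^\beta=\hat y(x^\flat)^\beta$. Letting $T\to\infty$ in \eqref{key} gives $\cL_\infty(\pi)\ge\Gamma(s)=\Lambda(R)$. \qed

\begin{remark}\label{rem:class}
The myopic strategy in Appendix~\ref{app:verification} has bounded exposure and consumption ratio. For the horizons of Step 1, $Z^\perp=0$, and It\^o's formula shows that the optimal wealth $X^*$ makes $\log X^*-(\mu W+D)/\gamma$ a Lipschitz function of time. In both cases wealth has bounded moments of all real orders on bounded horizons. These are the only strategies whose permissibility is used in Theorems~\ref{thm:upper}(i) and~\ref{thm:lower}, and they belong to the class of \cite{AH}.
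\end{remark}

\subsection{Proof of Theorem \ref{thm:size}}\label{app:size}

Put $\xi:=D/\gamma$, $z:=Z/\gamma$, $z^\perp:=Z^\perp/\gamma$ and $g(\xi):=\alpha(m-\delta^\psi e^{\xi/\alpha})$. The function $g$ is decreasing and vanishes at $\ell^*:=\alpha\log(m/\delta^\psi)>0$. Equation \eqref{BSDE} becomes
\begin{equation}\label{xi}
d\xi=-\Big(g(\xi)-bz+\frac{z^2}2+\frac\gamma2(z^\perp)^2\Big)dt+z\,dW+z^\perp dW^\perp,\qquad\xi_\tau=0 .
\end{equation}
For $\ell\in(0,\ell^*)$, define a smooth function $\varphi_\ell$ on $[0,\ell]$ by
\[
\varphi_\ell(0)=0,\qquad\varphi_\ell'(\xi)=2\int_\xi^\ell\exp\Big(\int_\xi^s\Big(\frac{b^2}{2g(v)}-1\Big)dv\Big)ds .
\]
Then $\varphi_\ell'\ge0$, $\varphi_\ell'(\ell)=0$ and $\varphi_\ell''=\varphi_\ell'-2-b^2\varphi_\ell'/(2g)$. Substitute $k=\delta^\psi e^{\xi/\alpha}$ and $l=\delta^\psi e^{s/\alpha}$. The exponential becomes $(l/k)^{\nu-\alpha}((m-k)/(m-l))^\nu$, so $\varphi_\ell(\ell)\uparrow I^*$ as $\ell\uparrow\ell^*$. If $\nu<1$, the inner integral in \eqref{I*} is $O(m-k)$, and $I^*<\infty$. If $\nu\ge1$, it diverges for every $k$. Then $I^*=\infty$, and $\varphi_\ell(\xi)\uparrow\infty$ for each $\xi\in(0,\ell^*)$.

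While $\xi\in[0,\ell]$, the process $\varphi_\ell(\xi_t)+\int_0^t(z_s^2+(z_s^\perp)^2)ds$ has drift
\begin{equation}\label{square}
-\varphi_\ell'(\xi)\bigg[\frac{(bz-2g(\xi))^2}{4g(\xi)}+\Big(\gamma-1+\frac{b^2}{2g(\xi)}\Big)\frac{(z^\perp)^2}2\bigg]\le0 .
\end{equation}

{\bf Step 1: The upper bound.} If $\tau\le T<\infty$, Proposition~\ref{prop:BSDE}(i) gives $\xi\in[0,\ell]$ for $\ell=\alpha\log R_T<\ell^*$. By \eqref{square} and localization, for stopping times $\varsigma\le\tau$,
\[
\E\Big[\int_\varsigma^\tau\big(z_t^2+(z_t^\perp)^2\big)dt\,\Big|\,\mathcal F_\varsigma\Big]\le\varphi_\ell(\xi_\varsigma)\le I^* .
\]
This proves ``$\le$'' in \eqref{I*}. By Proposition~\ref{prop:BSDE}(ii) and monotone convergence, it also proves (i).

{\bf Step 2: The lower bound.} We run \eqref{xi} forward with $z^\perp=0$, and let the horizon be the first zero of $\xi$. Fix $0<\xi_0<\ell<\ell^*$ and $\eps\in(0,\ell)$. Starting from $\xi_0$, alternate two phases.
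\begin{itemize}
\item In an active phase, $z=2g(\xi)/b$, until $\xi$ reaches $0$ or $\ell$. At $0$ the process stops.
\item In a passive phase, which starts at $\ell$, $z=0$ until $\xi$ has fallen to $\ell-\eps$.
\end{itemize}
During an active phase $\xi$ is a nondegenerate diffusion with smooth coefficients on $[0,\ell]$, so the phase ends a.s. Its scale function has a positive continuous derivative. Hence an active phase started at $\ell-\eps$ ends at $0$ with probability at least $c_\ell\eps$, for some $c_\ell>0$. The number of passive phases thus has mean at most $1/(c_\ell\eps)$, and the first zero $\tau_\infty$ of $\xi$ is finite a.s.

The drift \eqref{square} vanishes during active phases. Over each passive phase it integrates to $\varphi_\ell(\ell-\eps)-\varphi_\ell(\ell)$, which is $O(\eps^2)$ because $\varphi_\ell'(\ell)=0$. Taking expectations, we obtain
\begin{equation}\label{reward}
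\E\int_0^{\tau_\infty}z_t^2\,dt\ge\varphi_\ell(\xi_0)-C_\ell\eps .
\end{equation}

To make the horizon bounded, set $z=0$ from time $n$ on. The modified process reaches $0$ at a stopping time $\tau_n\le n+\ell/g(\ell)$. Then $(\gamma\xi,\gamma z,0)$ is a bounded solution of \eqref{BSDE} for $\tau_n$, and so it is the solution. Hence $I(\tau_n)=\E\int_0^{\tau_\infty\wedge n}z_t^2dt$. Let $n\to\infty$, $\eps\downarrow0$, $\xi_0\uparrow\ell$ and $\ell\uparrow\ell^*$, in this order. By \eqref{reward}, we get ``$\ge$'' in \eqref{I*}.

{\bf Step 3: Part (ii).} Let $\nu\ge1$. For each $j\ge1$, choose $\ell_j$ and $\eps_j$ such that the right side of \eqref{reward}, with starting point $\ell^*/2$, exceeds $2^j$. Let $K$ be $\mathcal F_1$-measurable with $\P(K=j)=2^{-j}$. On $[0,1]$, take $z=0$ and let $\xi$ solve $\xi'=-g(\xi)$ with $\xi_1=\ell^*/2$. After time $1$, run the two phases with parameters $(\ell_K,\eps_K)$ until $\xi$ reaches $0$, at a time $\tau\in\T$. Since $0\le\xi<\ell^*$, the triple $(\gamma\xi,\gamma z,0)$ is the bounded solution for $\tau$. Finally, $\E\int_0^\tau z_t^2dt\ge\sum_j2^{-j}2^j=\infty$. \qed

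\end{document}
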